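# Non-Termination of the Clayton-Kernel Interior-Point Method under the Practical Step Size, with an Asymptotically Sharp Threshold near Nondegenerate Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounibane and Bounibane built a kernel function from the Clayton copula generator with parameter $\lambda$. For $\lambda=\frac12\log n-1$ and a short default step, they proved the iteration bound $\mathcal O(\sqrt n\log n\log(n/\varepsilon))$. Their experiments instead move a fixed fraction of the distance to the boundary. We show that the bound does not extend to this practical step, because the method need not terminate.

Consider any nondegenerate linear program with $n\ge\lambda^2$ variables, a large $\lambda$, and a sufficiently small barrier parameter. Among proximity thresholds $\tau\ge n$ there is a transition at

$$\tau=n\,\beta^{-\lambda/2}e^{o(\lambda)},$$

where $\beta\le1$ is an explicit function of the step fraction and the update parameter. Above it, every update costs a bounded number of Newton steps. Below it, the first inner loop is infinite for some start in the neighborhood of the central path. The published settings lie below it for all large $n$, and for infinitely many $n$ they fail from all but a fraction $\exp(-n^{2/3})$ of that neighborhood. For $A=[I\ \ I]$ we also obtain non-termination from an exact center, for suitable large $\lambda$ and a suitable update, and in an explicit degenerate example with $\lambda=2$.

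**Keywords:** interior-point methods, kernel functions, linear optimization, Clayton copula, practical step size, non-termination.

## 1 Introduction and Historical Background

Kernel-based interior-point methods (IPMs) are usually analyzed with one step size and tested with another. The analysis uses a short default step that provably decreases the proximity. In this way Peng, Roos, and Terlaky [10] obtained the large-update order $\mathcal O(\sqrt n\log n\log(n/\varepsilon))$, and Bai, El Ghami, and Roos [2] treated all eligible kernels. Numerical studies such as [6] move a fixed fraction $\gamma$ of the way to the boundary.

Bounibane and Bounibane [3] recently introduced the kernel

$$\psi(t)=t^2-1-\log t+\frac{t^{-\lambda}-1}{\lambda},$$

whose last term generates the Clayton copula. They attain the order above with $\lambda^*(n)=\frac12\log n-1$, and they recommend this choice for the practical step as well. Their tests use $\gamma=0.9$, the threshold $\tau=n$, and the updates $\theta\in\{0.7,0.9,0.95,0.99\}$. Their Table 5 records convergence on all 80 instances for $\lambda=1$, on 74 for the adaptive choice, and on 66 for each of $\lambda=2,4,8$. This raises the question of whether any guarantee survives when a large $\lambda$ is combined with the practical step.

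Lower bounds for IPMs are usually proved on specially designed programs, as in Todd and Ye [12] and Allamigeon, Benchimol, Gaubert, and Joswig [1]. The same holds for the failures of long-step affine scaling found by Hall and Vanderbei [7], Mascarenhas [9], and Castillo and Barnes [5].

The closest work to ours is that of Bruin, Fokkink, Gu, and Roos [4] on primal-dual affine scaling. They discard the second-order term of the step and obtain a process that does not depend on the program. They also note that a periodic critical point gives a stable cycle when the coordinates occupy all its phases. We use both ideas. In [4] the link to the actual algorithm is experimental, and the basins of these cycles are not estimated. Here we control the discarded term for all time, account for the updates and the stopping test, and estimate the basin.

We prove three kinds of results.

1. On every nondegenerate program with $n\ge\lambda^2$, for large $\lambda$ and a small barrier parameter, we determine up to a factor $e^{o(\lambda)}$ which thresholds $\tau\ge n$ guarantee termination from every start in the neighborhood (Theorems 9 and 11).
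2. In the same regime, the settings of [3] admit a non-terminating start for every large $n$. For infinitely many $n$, nearly all starts are non-terminating (Theorem 12 and Corollary 13).
3. For the paired matrix $A=[I\ \ I]$ tested in [3], we give non-terminating examples with an exactly centered start and an update chosen for the purpose (Theorem 14), and with $\lambda=2$ and $\theta=0.7$ (Proposition 15).

None of this contradicts the theorem of [3] for the default step.

Section 2 states the algorithm. Section 3 reduces a Newton step to a scalar map, and Section 4 studies that map. Section 5 contains the complexity analysis, and Section 6 gives the examples.

Operations on vectors are componentwise, and $\mathbf e$ is the all-one vector. For positive numbers we use the distance $d(u,u')=|\log(u/u')|$. The letters $C$ and $c_0$ denote positive constants that depend only on the fixed parameters $\gamma,\theta,\sigma$ and may change between occurrences. Asymptotic notation refers to $\lambda\to\infty$ and is uniform in the dimension, the threshold, the program, and the start.

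## 2 Preliminaries

We consider the pair

$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and both problems are strictly feasible. For $\mu>0$, the *profile* of a strictly feasible pair is $w=xs/\mu$, and $W=\max_iw_i$. By the theory of weighted centers [11], every $w\in\mathbb R^n_{++}$ is the profile of exactly one strictly feasible pair, which depends continuously on $w$.

Put $p=\lambda/2$ and assume $p\ge1$. Define

$$\phi(w)=\psi(\sqrt w)=w-1-\tfrac12\log w+\frac{w^{-p}-1}{2p},\qquad h(w)=2\phi'(w)=2-w^{-1}-w^{-p-1}.$$

The proximity is $\Phi(w)=\sum_i\phi(w_i)$. The function $\phi$ is convex and nonnegative, $\phi(1)=0$, and $h$ is increasing. Applying $\log u\le u-1$ to $w$ and to $w^{-p}$ gives

$$\frac w2+\frac{w^{-p}}{2p}-1\le\phi(w)\le w+w^{-p}.\tag{1}$$

The search direction of [3] solves

$$A\Delta x=0,\qquad A^\top\Delta y+\Delta s=0,\qquad \frac{\Delta x}x+\frac{\Delta s}s=-h(w).\tag{2}$$

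The practical step size with fraction $\gamma\in(0,1)$ is

$$\alpha=\frac\gamma H,\qquad H=\max_i\max\Big\{-\frac{\Delta x_i}{x_i},-\frac{\Delta s_i}{s_i}\Big\}.\tag{3}$$

Every step analyzed below has $H>1$. The results therefore also hold if $\alpha$ or $1/H$ is capped at one.

> **Algorithm 1: Large-update method with the practical step size**
>
> Input: $\tau>0$, $\theta,\gamma\in(0,1)$, $\mu^0>0$, $0<\varepsilon\le n\mu^0$, and a strictly feasible start with $\Phi(x^0s^0/\mu^0)\le\tau$.
>
> Set $\mu=\mu^0$. While $n\mu\ge\varepsilon$:
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Phi(xs/\mu)>\tau$, move along (2) with the step size (3).

A start as in the input is called *admissible*. The algorithm in [3] is stated for an exact center. Its complexity proof uses only admissibility, which is all that is known at the beginning of later outer iterations.

We write

$$\rho=1-\gamma,\qquad \ell=1-\gamma/2,\qquad \kappa=1/(1-\theta).$$

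Within one outer iteration, $\bar w$ is the profile before the update, $w^0=\kappa\bar w$, and $w^t$ is the profile after $t$ steps. We generate $w^t$ without regard to the stopping test. The inner loop is infinite if $\Phi(w^t)>\tau$ for every $t$.

## 3 The Newton Step near a Nondegenerate Optimum

**Definition 1.** *A program is nondegenerate if it has an optimal basis $B$, with complement $\bar B$, such that $\zeta^*=(x_B^*,s_{\bar B}^*)>0$.*

Put $z=(s_B,x_{\bar B})$, $\zeta=(x_B,s_{\bar B})$, and $E=A_B^{-1}A_{\bar B}$. The feasibility equations become

$$\zeta=\zeta^*+Mz,\qquad M=\begin{pmatrix}0&-E\\E^\top&0\end{pmatrix}.\tag{4}$$

The data enter our estimates only through the number

$$\chi=\max_i\sum_k\frac{|M_{ik}|}{\zeta_i^*\zeta_k^*}.$$

In Sections 3 and 4 we assume that

$$Q\ge(5/\gamma)^{p+1},\qquad \mu\chi\le Q^{-8},\tag{5}$$

and we set $\mathcal B=[Q^{-1/(p+1)},Q]^n$. Define

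$$f_\alpha(w)=w-\alpha wh(w)=(1-2\alpha)w+\alpha+\alpha w^{-p},\qquad f=f_{\gamma/2}.$$

**Lemma 2.** *Let $w\in\mathcal B$ and $h(W)\ge1+1/Q$. Then $|H-h(W)|\le Q^{-5}$, and the next profile satisfies*

$$|w_i^+-f_\alpha(w_i)|\le Q^{-2}.\tag{6}$$

*A largest coordinate is sent to $\rho W+\mathcal O(Q^{-2})$. If $N$ coordinates of $w^+$ are at least $V$, then*

$$\Phi(w)\ge N\Big(\frac V{2p}-2\Big).\tag{7}$$

*Proof.* On the box $0\le z\le2\mu Q/\zeta^*$ we have $|Mz|\le2\mu Q\chi\zeta^*\le\zeta^*/2$. Hence $z\mapsto\mu w/(\zeta^*+Mz)$ maps this box into itself. Brouwer's theorem gives a fixed point, which must be the pair with profile $w$. Thus $\zeta\ge\zeta^*/2$.

Let $a=\Delta z/z$ and $\tilde a=\Delta\zeta/\zeta$. Then $a+\tilde a=-h(w)$ and

$$\tilde a_i=\mu\sum_k\frac{M_{ik}w_ka_k}{\zeta_i\zeta_k},\qquad\text{so}\qquad\|\tilde a\|_\infty\le4Q^{-7}\|a\|_\infty.$$

Since $|h(w_i)|\le2Q$ and $Q\ge25$, we get $\|a\|_\infty\le3Q$ and $\|\tilde a\|_\infty\le Q^{-5}$. This proves the estimate for $H$. In particular, $H>1$ and $\alpha<1$.

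The identity

$$w_i^+=w_i(1+\alpha a_i)(1+\alpha\tilde a_i)=f_\alpha(w_i)+\alpha^2w_ia_i\tilde a_i\tag{8}$$

gives (6). The statement about $W$ follows from $f_\alpha(W)=W(1-\gamma h(W)/H)$. Finally, (1) and (6) give $w_i^+\le w_i+w_i^{-p}+2\le2p(\phi(w_i)+2)$, which proves (7). □

We call a profile *regular* if $w\in\mathcal B$ and $W\ge8/(\gamma\rho)$.

**Lemma 3.** *If $w$ is regular, then $w^+\in\mathcal B$ and*

$$|\alpha-\gamma/2|\le\frac1W,\qquad d(w_i^+,f_\alpha(w_i))\le\frac C{Q^2},\qquad d(w_i^+,f(w_i))\le\frac CW.\tag{9}$$

*Moreover, $f_\alpha$ and $f$ are $p$-Lipschitz for the distance $d$.*

*Proof.* Lemma 2 gives $|H-2|\le3/W$, and the first estimate follows. Consequently $\alpha\ge\gamma/4$ and $\rho/2\le1-2\alpha\le1-\gamma/2$.

Thus $f_\alpha$, like $f$, is a positive combination of $w$, $1$, and $w^{-p}$. This proves the Lipschitz bound. The coefficients of $f_\alpha$ differ from those of $f$ by factors $1+\mathcal O(1/W)$. Together with (6) and $f_\alpha\ge\gamma/4$, this proves (9).

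We have $w_i^+\ge\gamma/5\ge Q^{-1/(p+1)}$. If $w_i\ge1$, then $w_i^+\le(1-\gamma/2)Q+2\le Q$. If $w_i<1$, then $w_i^+\le2+Q/2\le Q$. □

## 4 The Limit Map and Its Properties

While one coordinate is large, all coordinates approximately follow the map

$$f(w)=\tfrac12+\rho\big(w-\tfrac12\big)+\tfrac\gamma2w^{-p}.$$

A large coordinate shrinks geometrically until it falls below one. The Clayton term can then send it to a height exponential in $p$. If different coordinates make these excursions at different times, some of them are always large, and the stopping test is never met.

From here through Section 6.1, $p$ is sufficiently large. We put

$$\delta=p^{-6},\qquad Y=e^{\sqrt p}.$$

### 4.1 The Critical Orbit

The unique minimizer of $f$ and the minimum value are

$$u_0=\Big(\frac{\gamma p}{2\rho}\Big)^{1/(p+1)},\qquad u_{-1}=f(u_0)=\rho u_0\Big(1+\frac1p\Big)+\frac\gamma2.$$

Thus $\log u_0\sim(\log p)/p$, $u_{-1}>\ell$, and $u_{-1}\to\ell$. Define

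$$T=f(u_{-1})=\ell^{-p+o(p)},\qquad u_r=\tfrac12+\rho^{-r}\big(u_0-\tfrac12\big)\quad(r\ge1).$$

Let the real number $K=K(p)=\mathcal O(p)$ be determined by $T-\frac12=\rho^{-K}(u_0-\frac12)$.

Set $\delta_{-1}=2\delta$, and $\delta_r=p^{-4}-2r\delta\ge p^{-4}/2$ for integers $0\le r\le K+1$. The intervals

$$U_r=\{w:d(w,u_r)\le\delta_r\}$$

are disjoint and appear in increasing order.

**Lemma 4.** *Let $d(w',f(w))\le\delta$. If $w\in U_r$ with $r\ge0$, then $w'\in U_{r-1}$. If $w\in U_{-1}$, then $d(w',T)\le3p^{-5}$.*

*Proof.* Let $F(\xi)=\log f(e^\xi)$. Its first two derivatives are the mean and the variance of a distribution on $\{1,0,-p\}$. Hence $-p\le F'\le1$ and $0\le F''\le p^2$. Also $F'(\log u_0)=0$.

Let $r\ge1$. The map $f$ is $1$-Lipschitz on $[u_0,\infty)$, which contains $U_r$. Moreover, $f(u_r)=u_{r-1}+\frac\gamma2u_r^{-p}$ and $u_r\ge\frac12+\frac1{2\rho}>1$. Therefore $d(f(u_r),u_{r-1})\le\delta$, and $d(w',u_{r-1})\le\delta_r+2\delta=\delta_{r-1}$.

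For $r=0$, Taylor's theorem gives $d(w',u_{-1})\le\frac12p^2p^{-8}+\delta\le2\delta$. For $r=-1$, we have $d(w',T)\le2p\delta+\delta\le3p^{-5}$. □

### 4.2 Resonant Parameters

**Definition 5.** *The parameter $\lambda=2p$ is resonant if $|K(p)-k|\le p^{-6}$ for some integer $k$.*

**Lemma 6.** *The large resonant parameters form a sequence of intervals of length $\Theta(\lambda^{-6})$, whose spacing tends to $2\log\rho/\log\ell$. In particular, $\lambda^*(n)$ is resonant for infinitely many $n$.*

*Proof.* The derivatives of $u_0$ and $u_{-1}$ with respect to $p$ are $\mathcal O(p^{-2}\log p)$. The logarithmic derivative of

$$T-\tfrac12=\tfrac\gamma2u_{-1}^{-p}+\rho\big(u_{-1}-\tfrac12\big)$$

therefore tends to $-\log\ell$. Hence $K'(p)\to\log\ell/\log\rho>0$, which proves the first statement. The second follows because $\lambda^*(n+1)-\lambda^*(n)\le1/(2n)$. □

For $\gamma=0.9$ the limiting spacing is about $7.7$.

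**Lemma 7.** *Let $\lambda$ be resonant and $w\in\mathcal B$. Suppose that every point of $[1,Y]$ is within distance $p^{-9}$ of at least $N\ge1$ coordinates of $w$. Then $w$ and all later profiles are regular, and each has at least $N$ coordinates of size at least $\rho Y/4$.*

*Proof.* The profile $w$ has $N$ coordinates of size at least $Y/2$. Since $f(u)\ge\rho u$, Lemma 3 proves the claim for $w^+$. Both of the first two steps follow $f$ with error at most $C/Y$.

We have $f([1,Y])\supseteq[u_{-1},u_0]$ and $f([u_{-1},u_0])=[u_{-1},T]$. After two steps, each point of $[u_{-1},T]$ is therefore within distance $p^2p^{-9}+Cp/Y\le\delta$ of at least $N$ coordinates.

Let $k$ be as in Definition 5, so that $d(T,u_k)\le C\delta$. Then each of $U_{-1},\dots,U_k$ contains at least $N$ coordinates after two steps.

Whenever this holds, $W\ge T/2$, so the next step follows $f$ with error at most $\delta$. By Lemma 4 and $3p^{-5}+C\delta\le\delta_k$, the coordinates in these intervals move cyclically:

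$$U_k\to U_{k-1}\to\dots\to U_{-1}\to U_k.$$

Every interval therefore keeps at least $N$ coordinates forever. Those in $U_k$ exceed $T/2\ge Y$. □

## 5 Complexity Analysis for the Practical Step Size

### 5.1 Effect of a Barrier-Parameter Update

Without the Clayton term, an update followed by $t$ applications of $f$ acts as

$$g_t(w)=\tfrac12+\rho^t\big(\kappa w-\tfrac12\big).$$

Let $j\ge1$ be the least integer with $q:=\rho^j\kappa<1$. Then $\rho\le q<1$, and

$$g_0(w)=\kappa w,\qquad g_t(w)\ge w+\gamma/2\quad(1\le t<j).\tag{10}$$

Write $g=g_j$, so that

$$g(w)=qw+(1-q)\beta_0,\qquad\beta_0=\frac{1-\rho^j}{2(1-q)}.$$

**Definition 8.** *The critical constant is*

$$\beta=\begin{cases}\min\{1,\max\{\ell,\beta_0\}\},&q>\rho,\\ \min\{1,g(1)\},&q=\rho.\end{cases}$$

If $q=\rho$, then $j\ge2$ and $g(1)>\ell$. In both cases $\beta\ge\ell$, and $\beta<1$ exactly when $g(1)<1$.

Throughout this section the program is nondegenerate, $\tau\ge n$, and

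$$\mu^0\chi\le(\tau e^\lambda)^{-C_0},\tag{11}$$

where $C_0=C_0(\gamma,\theta)$ is sufficiently large. We take $Q=(\tau e^\lambda)^{C_0/8}$, so that (5) holds for all $\mu\le\mu^0$. By (1), an admissible profile has $\bar w_i\le2(\tau+1)$ and $\bar w_i^{-p}\le2p(\tau+1)$. Hence $w^0\in\mathcal B$.

### 5.2 Termination above the Critical Threshold

**Theorem 9.** *Fix $\gamma,\theta\in(0,1)$ and $\sigma>0$, and let $\lambda$ be sufficiently large. Suppose that the program is nondegenerate, that (11) holds, and that*

$$\tau\ge n\beta^{-\lambda/2}e^{\sigma\lambda}.$$

*Then, from every admissible start, each outer iteration of Algorithm 1 has at most $j$ inner iterations.*

*Proof.* It suffices to treat one outer iteration. Put $\beta'=\beta e^{-\sigma}$ and $S(w)=\sum_iw_i^{-p}$. The hypothesis and (1) give

$$n\le n(\beta')^{-p}\le\tau e^{-\sigma p},\qquad S(\bar w)\le4p\tau.\tag{12}$$

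By concavity of the logarithm, the mean $u$ of the $\bar w_i$ satisfies $u-2-\frac12\log u\le\tau/n$. Since $\tau/n\to\infty$, we obtain $\sum_i\bar w_i\le(1+o(1))\tau$.

Suppose that $\Phi(w^t)>\tau$ for $0\le t\le j$. We prove by induction that

$$S(w^t)=o(\tau)\qquad(0\le t\le j).\tag{13}$$

Once (13) is known for some $t$, inequality (1) gives $\max_iw_i^t\ge\tau/(2n)\to\infty$. Thus $w^t$ is regular and $w_i^{t+1}=(1+o(1))f(w_i^t)$. When proving (13) for $t\ge1$, we may therefore use

$$w_i^t\ge(1-o(1))\max\{\ell,g_t(\bar w_i)\}.\tag{14}$$

*Case 1: $t<j$.* By (10) and (14), $w_i^t\ge e^{c_0}\min\{1,\bar w_i\}$. This also holds for $t=0$. Hence

$$S(w^t)\le e^{-c_0p}(n+S(\bar w))=o(\tau).\tag{15}$$

*Case 2: $t=j$ and $q>\rho$.* If $\beta=\ell$, then (14) gives $w_i^j\ge\beta'$, and (12) gives (13). Otherwise $\beta\le\beta_0$, so

$$g(w)\ge\min\{w,\beta'\}+(1-q)(\beta-\beta').$$

Thus $w_i^j\ge e^{c_0}\min\{\bar w_i,\beta'\}$, and (12) again gives (13).

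*Case 3: $t=j$ and $q=\rho$.* Now $\rho^{j-1}\kappa=1$. By (6) and $|\alpha-\gamma/2|\le1/W$, a step from a regular profile satisfies $w_i^+\le\rho w_i+C(1+w_i^{-p})$. Consequently

$$w_i^{j-1}\le\bar w_i+C\sum_{r<j-1}\big(1+(w_i^r)^{-p}\big).$$

The function $\phi_+(w)=\phi(\max\{1,w\})$ is nondecreasing and has slope at most one. By (1),

$$\phi_+(w)+\frac{w^{-p}}{2p}-1\le\phi(w)\le\phi_+(w)+1+w^{-p}.$$

Combining these facts with (15) yields

$$0<\Phi(w^{j-1})-\Phi(\bar w)\le Cn+\Big(Ce^{-c_0p}-\frac1{2p}\Big)S(\bar w).$$

Hence $S(\bar w)\le Cpn$. Since $g(w)\ge\beta\min\{1,w\}$, inequality (14) gives

$$S(w^j)\le(\beta')^{-p}(n+S(\bar w))\le Cp\,\tau e^{-\sigma p}.$$

This completes the proof of (13).

It follows that $\sum_iw_i^{t+1}\le(\rho+o(1))\sum_iw_i^t+o(\tau)$ for $t<j$. By (1), $\Phi(w^j)\le(q+o(1))\tau<\tau$, a contradiction. □

**Remark 10.** *The duality gap is affine along any feasible direction and is nonnegative at the boundary. A step of the form (3) therefore multiplies it by at least $\rho$. In the long run, every choice of directions needs at least $\log\kappa/\log(1/\rho)\ge j-1$ steps per update. Theorem 9 is within one step of this limit.*

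### 5.3 Non-Termination below the Critical Threshold

We use the Poincaré–Miranda theorem [8]. It states that a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $i$, its $i$th component is nonnegative on one of the two faces orthogonal to the $i$th axis and nonpositive on the other. Our use of it is a simple case of the method of covering relations [13].

**Theorem 11.** *Fix $\gamma,\theta\in(0,1)$ and $\sigma>0$, and let $\lambda$ be sufficiently large. Suppose that the program is nondegenerate, that $n\ge\lambda^2$, that (11) holds, and that*

$$n\le\tau\le n\beta^{-\lambda/2}e^{-\sigma\lambda}.$$

*Then there is an admissible start for which the first inner loop of Algorithm 1 is infinite.*

*Proof.* Put $\omega=(n/\tau)^{1/p}$. Then $\beta e^{2\sigma}\le\omega\le1$, so $\beta<1$.

*Step 1: a family of starts.* If $q=\rho$, let $w_-=1$. If $q>\rho$, define $w_-$ by $g(w_-)=\max\{\beta e^\sigma,g(\omega)\}$. In the latter case $\beta_0\le\beta$, so $g(\omega)\le\omega(q+(1-q)e^{-2\sigma})$. In both cases there is a constant $c_1>0$ such that

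$$w_-\ge\omega,\qquad\ell+c_1\le g(w_-)\le\omega e^{-c_1}.\tag{16}$$

Define $w_+$ by $g(w_+)=1+\gamma/2$, and put $\mathcal I=[w_-,w_+]$.

Let $k$ be the least index with $u_k\ge Y\tau/n$. Since $\beta\ge\ell$, we have $u_{k+1}\le CY\tau/n=o(T)$. Thus $k+1\le K=\mathcal O(p)$.

Choose disjoint groups of $N=\lceil n/p^2\rceil$ coordinates, numbered $0,\dots,k$, none containing coordinate 1. Call these $\mathcal O(n/p)$ coordinates *active*, and give them arbitrary initial values in $\mathcal I$. By (1) and (16), they contribute $\mathcal O(\tau/p)$ to $\Phi(\bar w)$.

Set $\bar w_i=1$ for all other $i\ne1$, and determine $\bar w_1>1$ by $\Phi(\bar w)=\tau$. Then $\bar w_1=(1+o(1))\tau$, and it depends continuously on the active values.

*Step 2: the first iterations.* For $t<j$ and $i\ne1$ we have $g_t(\bar w_i)\ge1+c_0$. For inactive coordinates this follows from (10). For active ones it follows from

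$$g_t(\bar w_i)-\tfrac12\ge\rho^{-1}\big(g(w_-)-\tfrac12\big)\ge\tfrac12+c_1/\rho.$$

The terms $w^{-p}$ are therefore negligible in the first $j$ steps. Lemmas 2 and 3 give, by induction for $t\le j$,

$$w_1^t=\rho^t\kappa\bar w_1+o(1),\qquad w_i^t=g_t(\bar w_i)+o(1)\quad(i\ne1).$$

Let $t<j$. If $\rho^t\kappa>1$, then already $\phi(w_1^t)>\tau$. Otherwise $\rho^t\kappa=1$, so $q=\rho$, $t\ge1$, and all $\bar w_i\ge1$. Then (10) and convexity give

$$\Phi(w^t)\ge\tau-o(1)+(n-1)\phi(1+\gamma/3)>\tau.$$

So the loop does not stop at any $t<j$.

One more step gives, for an active coordinate,

$$\begin{aligned}\bar w_i=w_-&\ \Longrightarrow\ w_i^{j+1}\ge c_0e^{c_1p/2}\tau/n>u_{k+1},\\ \bar w_i=w_+&\ \Longrightarrow\ w_i^{j+1}=1-\gamma^2/2+o(1)<1.\end{aligned}\tag{17}$$

*Step 3: a cycle of intervals.* Put $l_k=u_k$ and $l_k'=u_{k+1}$. For $r=k,\dots,0$, define

$$l_{r-1}=e^\delta f(l_r),\qquad l_{r-1}'=e^{-\delta}f(l_r').$$

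By Lemma 4, $l_r\in U_r$ and $l_r'\in U_{r+1}$. Hence $J_r=[l_r,l_r']$ is a subinterval of $[1/2,T]$ for $-1\le r\le k$, and $J_r\subseteq(1,u_{k+1}]$ for $r\ge0$.

Order these intervals cyclically as $J_k\to\dots\to J_{-1}\to J_k$. A step that follows $f$ with error at most $\delta$ sends one endpoint of each interval weakly below the next interval, and the other endpoint weakly above it. For $r\ge0$ this holds by definition. For $r=-1$, Lemma 4 sends the left endpoint above $T/2$ and the right endpoint into $U_{-1}$.

Assign $J_r$ to group $r$ at time $j+1$, and advance the assignments cyclically. At each time only one interval is unassigned. Thus at least $N$ coordinates are assigned $J_k$ or $J_{k-1}$, whose points exceed $c_0Y\tau/n$.

*Step 4: an orbit following the assignments.* Fix $t_1>j$. We take as unknowns the vector $\xi^j$ of initial active values, with entries in $\mathcal I$, and vectors $\xi^t$ for $j<t\le t_1$, with entries in the intervals assigned at time $t$. Fix $\xi^{t_1+1}$ arbitrarily in its assigned intervals.

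Let $\hat w^{j+1}$ be the profile after $j+1$ steps from the start given by $\xi^j$. For $j<t\le t_1$, replace the active coordinates of $\hat w^t$ by $\xi^t$, take one step, and call the result $\hat w^{t+1}$. By Lemma 3, each modified profile is regular, and its step follows $f$ with error at most $C/Y\le\delta$.

For active $i$ and $j\le t\le t_1$, the difference $\hat w_i^{t+1}-\xi_i^{t+1}$ is a continuous function of the unknowns. By (17) and Step 3, it has opposite weak signs on the two faces where $\xi_i^t$ is an endpoint. The Poincaré–Miranda theorem gives a common zero. This zero is a true orbit that follows the assignments through time $t_1$.

The initial values with this property form nonempty compact sets that decrease with $t_1$. Choose a point in their intersection. By (7), its orbit satisfies

$$\Phi(w^t)\ge\frac n{p^2}\Big(\frac{c_0Y\tau}{2pn}-2\Big)>\tau\qquad(t\ge j).\qquad\square$$

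### 5.4 Typical Starting Points

Theorem 11 says nothing about how many starts fail. For resonant parameters, nearly all of them do.

**Theorem 12.** *Fix $\gamma,\theta\in(0,1)$ with $\beta<1$, and let $\tau=n$. There is a constant $C_1$ with the following property. Let $\lambda$ be resonant and sufficiently large, let the program be nondegenerate with $n\ge\lambda^{C_1}$, and assume (11). If the initial profile is uniformly distributed on $\{w:\Phi(w)\le n\}$, then the first inner loop is infinite with probability at least $1-\exp(-n^{2/3})$.*

*Proof. Step 1: comparison with independent coordinates.* We use a standard exponential change of measure. For $\nu>0$, consider the probability density $e^{-\nu\phi}/Z$ on $(0,\infty)$.

As $p\to\infty$, $\phi$ tends to $+\infty$ on $(0,1)$ and to $\phi_\infty(w)=w-1-\frac12\log w$ on $[1,\infty)$. By (1) and dominated convergence, the density and the first two moments of $\phi$ converge as well, locally uniformly in $\nu$.

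The limiting mean decreases strictly and continuously from $\infty$ to $0$ as $\nu$ increases. Let $\nu_\infty$ be the value at which it equals one, and let $\mathbb P_\infty$ be the corresponding law on $[1,\infty)$. We can choose $\nu=\nu_\infty+o(1)$ so that the mean of $\phi$ is $1-n^{-1/3}$.

Let $\mathbb P$ be the law of $n$ independent coordinates with this density. Chebyshev's inequality gives $\mathbb P(n-2n^{2/3}\le\Phi\le n)\ge\frac12$. For any event $\mathcal E$,

$$\operatorname{vol}\{\Phi\le n\}\ge\tfrac12Z^ne^{\nu(n-2n^{2/3})},\qquad\operatorname{vol}(\mathcal E\cap\{\Phi\le n\})\le Z^ne^{\nu n}\mathbb P(\mathcal E).$$

The uniform probability of $\mathcal E$ is therefore at most $2e^{2\nu n^{2/3}}\mathbb P(\mathcal E)$.

*Step 2: a likely event.* Put $\eta=\frac12\min\{\kappa-1,\gamma/2\}$. Since $\phi_\infty$ is strictly increasing, there is a constant $R$ with

$$g(R)>2,\qquad\int_1^R\phi_\infty(w+\eta)\,d\mathbb P_\infty(w)>1.$$

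Consider the following two properties.

- (a) Every subinterval of $[1,\log p]$ of length $p^{-j-11}$ contains at least $np^{-C_2}$ coordinates of $\bar w$.
- (b) The sum of $\phi(\bar w_i+\eta)$ over the coordinates in $[1,R]$ exceeds $n$.

The density is at least $c_0p^{-\nu}$ on $[1,\log p]$. Apply Chernoff's bound to a grid of mesh $\frac12p^{-j-11}$. For a suitable constant $C_2$, property (a) fails with $\mathbb P$-probability at most $p^C\exp(-np^{-C})$. By Hoeffding's inequality, (b) fails with $\mathbb P$-probability at most $e^{-c_0n}$.

If $C_1$ is large enough, both properties hold with uniform probability at least $1-\exp(-n^{2/3})$. Assume from now on that they hold.

*Step 3: entry into the cycle.* By (a) and Lemma 3, $\max_iw_i^t\ge c_0\log p$ for $t\le j$. These profiles are regular, and their step sizes are $\alpha_t=\gamma/2+o(1)$.

Put $G_0=g_0$ and $G_{t+1}=f_{\alpha_t}\circ G_t$. By Lemma 3, for $t\le j+1$ the map $G_t$ is $p^t$-Lipschitz and

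$$d(w_i^t,G_t(\bar w_i))\le Cp^jQ^{-2}\le p^{-10}.$$

For $t<j$ and $w\ge1$, (10) gives $g_t(w)\ge w+2\eta$. It follows by induction that $G_t=g_t+o(1)$ on $[1,R]$ for $t\le j$. Property (b) now gives $\Phi(w^t)>n$ for $t<j$.

Since $g(1)<1$ and $g(R)>2$, the set $G_j([1,R])$ contains $[1-c_0,1]$. We have $f_{\alpha_j}(1)=1$ and $f_{\alpha_j}(1-c_0)>Y$. Hence $G_{j+1}([1,R])\supseteq[1,Y]$.

By (a), every point of $[1,Y]$ is within distance $p^{j+1}p^{-j-11}+p^{-10}\le p^{-9}$ of at least $np^{-C_2}$ coordinates of $w^{j+1}$. Lemma 7 and (7) give

$$\Phi(w^t)\ge np^{-C_2}\Big(\frac{\rho Y}{8p}-2\Big)>n\qquad(t\ge j).\qquad\square$$

### 5.5 The Dimension-Adaptive Parameter

For $\lambda=\lambda^*(n)$ we have $\beta^{-\lambda/2}=\Theta(n^{r^*})$, where $r^*=\frac14\log(1/\beta)$. Theorems 9, 11, and 12, together with Lemma 6, give the following statement.

**Corollary 13.** *Fix $\gamma,\theta$ with $\beta<1$, and fix $r\ge0$. Let $\lambda=\lambda^*(n)$ and $\tau=n^{1+r}$. There is a constant $C_3$ such that the following holds for all large $n$, every nondegenerate program with $n$ variables, and every $\mu^0$ with $\mu^0\chi\le n^{-C_3}$.*

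1. *If $r>r^*$, each update takes at most $j$ steps from every admissible start.*
2. *If $r<r^*$, Algorithm 1 fails to terminate from some admissible start.*
3. *If $r=0$ and $n$ is one of the infinitely many dimensions with $\lambda^*(n)$ resonant, it fails to terminate from all but a fraction $\exp(-n^{2/3})$ of the admissible profiles.*

Table 1 covers the four updates used in [3]. In each case the threshold $\tau=n$ is too small by a power of $n$. No choice $n\le\tau=\mathcal O(n)$ restores termination from every admissible start.

**Table 1:** Critical constants for $\gamma=0.9$. The last column is rounded.

| $\theta$ | $j$ | $\beta$ | critical exponent $1+r^*$ |
|---|---|---|---|
| 0.70 | 1 | 0.675 | 1.098 |
| 0.90 | 2 | 0.595 | 1.130 |
| 0.95 | 2 | 0.61875 | 1.120 |
| 0.99 | 3 | 0.5995 | 1.128 |

## 6 Examples on Paired Linear Optimization Problems

In this section $A=[I_m\ \ I_m]$, $n=2m$, and $b=2\mathbf e$. As in [3], we take $\gamma=0.9$, $\tau=n$, and $\mu^0=1$. The program splits into $m$ blocks of two variables, which interact only through the step size and the stopping test.

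### 6.1 An Exactly Centered Start

**Theorem 14.** *For every sufficiently large resonant $\lambda$ there is $\theta\in(0,1)$, depending only on $\lambda$, with the following property. For every $m\ge\lambda^{12}$ there is a nonempty open set of cost vectors for which Algorithm 1, started at the exact $\mu^0$-center, never leaves its first inner loop.*

*Proof. Step 1: a continuum of blocks.* A block with $c_i>c_{m+i}$ is nondegenerate, with $\chi=1/(2(c_i-c_{m+i}))$. After rescaling and reordering its variables, (4) reads

$$\zeta_1=1+\chi z_2,\qquad\zeta_2=1-\chi z_1.$$

This system also makes sense for $\chi=0$. Fix a small absolute constant $\chi_0>0$. We first run all blocks $\chi\in[0,\chi_0]$ together, taking the maximum in (3) over all of them. The proof of Lemma 2 applies block by block.

The iterates are continuous in $\chi$ and $\kappa$, and the two coordinates of the profile agree when $\chi=0$. Hence the values of all coordinates after $t$ steps form an interval $[L_t,W_t]$.

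Let $Q=25^{p+1}$, and let $t_1=\mathcal O(p)$ be the least integer with $0.9\cdot10^{t_1}\ge Q^8$. We consider $0.9\le\kappa10^{-t_1}\le1.1$. Then $\mu=1/\kappa$ satisfies (5).

*Step 2: the descent.* We claim that

$$[L_t,W_t]\subseteq\kappa10^{-t}\,[0.95,1.05]\qquad(0\le t\le t_1).\tag{18}$$

This is clear for $t=0$. Suppose that it holds through some $t<t_1$. Then $L_t>8.5$. In each block, $z_1+z_2=\mu(w_1+w_2)\le2.1\cdot10^{-t}$, so $\zeta_1,\zeta_2\in[1/2,2]$. In the notation of Lemma 2,

$$\tilde a_1=\chi z_2a_2/\zeta_1,\qquad\tilde a_2=-\chi z_1a_1/\zeta_2.$$

It follows that $\tilde a=\mathcal O(\chi_010^{-t})$, that $a<0$, and that

$$a_1\tilde a_1\ge0\ge a_2\tilde a_2.\tag{19}$$

Also $H=h(W_t)+\mathcal O(\chi_010^{-t})\ge1.86$, so $1-2\alpha\ge0.03$. By (8),

$$w_i^+-\tfrac12=(1-2\alpha)\big(w_i-\tfrac12\big)+\alpha w_i^{-p}+\alpha^2w_ia_i\tilde a_i.\tag{20}$$

Relative to the first term, the second is $\mathcal O(L_t^{-p})$ and the third is $\mathcal O(\chi_010^{-t})$. Summed over the steps so far, these bounds are $o(1)$ and $\mathcal O(\chi_0)$. Therefore

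$$\Lambda_{t+1}:=\frac{W_{t+1}-1/2}{L_{t+1}-1/2}\le1+\mathcal O(\chi_0)+o(1).$$

Since $f_\alpha$ is increasing on $[8,\infty)$, we also have $W_{t+1}=0.1W_t(1+\mathcal O(\chi_010^{-t}))$. These estimates prove (18) at time $t+1$ if $\chi_0$ is small enough.

In the block $\chi=\chi_0$ we initially have $z_1,z_2\ge1/2$. By (20), the first step makes $(w_1-\frac12)/(w_2-\frac12)\ge1+c_2\chi_0$ for an absolute constant $c_2>0$. By (19), the third terms in later steps cannot decrease this ratio. The second terms reduce it by a total factor $1-o(1)$ at worst. Thus

$$\Lambda_{t_1}\ge1+c_2\chi_0/2.\tag{21}$$

*Step 3: choice of the update.* By (18), $W_{t_1}<1$ at one end of the range of $\kappa$, and $W_{t_1}>1.04$ at the other. Choose $\kappa$, and hence $\theta$, so that $W_{t_1}=1+\eta$. Here $\eta\in(0,0.04)$ is a constant so small that (21) forces $L_{t_1}\le1-\eta$.

Lemma 2 applies to the next step, because $h(1+\eta)\to2-1/(1+\eta)>1$. All new values lie in $[0.07,Q/2]$. The value $1+\eta$ is sent below one, and $1-\eta$ is sent above $Y$. Hence

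$$[L_{t_1+1},W_{t_1+1}]\supseteq[1,Y].$$

*Step 4: a finite program.* Take a $p^{-10}$-net of $[1,Y]$ for the distance $d$, with at most $p^{11}$ points. For each net point, choose a block that has this value as a coordinate at time $t_1+1$. Include $N=\lfloor m/p^{12}\rfloor$ copies of that block.

For each of the first $t_1+1$ steps, also include a block attaining the maximum in (3). This uses at most $m/p+\mathcal O(p)\le m$ blocks. Fill the remaining places with further copies.

Through time $t_1+1$, this finite system has the same step sizes as the continuum. By continuity, for all nearby positive block parameters, $w^{t_1+1}$ satisfies the hypotheses of Lemma 7. These parameters correspond to a nonempty open set of cost vectors.

For $t<t_1$ all coordinates exceed $8$, so $\Phi(w^t)>n$. For $t\ge t_1$, Lemma 7 and (7) give $\Phi(w^t)\ge N(\rho Y/(8p)-2)>n$. □

### 6.2 An Explicit Example with $\lambda=2$

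The preceding results need a large parameter. The next example is degenerate and fails by a different mechanism, at parameter values tested in [3].

**Proposition 15.** *Let $\lambda=2$, $\theta=0.7$, and $c=-\mathbf e$. For every $m\ge1$, the start $x^0=(1.5\,\mathbf e,\,0.5\,\mathbf e)$, $y^0=-2\mathbf e$, $s^0=\mathbf e$ is admissible, and the first inner loop is infinite.*

*Proof.* All blocks stay identical, and the two dual slacks in a block are equal. Write the profile of a block, up to order, as $(\pi\Gamma,(1-\pi)\Gamma)$ with $\pi\ge1/2$. Put $P=\pi(1-\pi)$. Then

$$\frac\Phi m=\Gamma-3-\log(\sqrt P\,\Gamma)+\frac1{2P\Gamma}\ \ge\ \sqrt{\frac{2(1-\sqrt P)}P}-2,\tag{22}$$

by $\log u\le u-1$ and the arithmetic-geometric mean inequality. The loop stops only if $\Phi/m\le2$, which (22) excludes when $P\le0.086$. Before the update $\Phi/m<0.48$, so the start is admissible.

By (2), the relative rates of decrease of the dual slacks and of the larger primal variable are

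$$D_s=2-\frac2\Gamma-\frac1{P\Gamma^2},\qquad D_x=\frac{2\pi-1}\pi\Big(\frac1\Gamma+\frac1{P\Gamma^2}\Big).$$

Thus $H=\max\{D_s,D_x\}$. A step multiplies $\Gamma$ by $1-\alpha D_s$ and the larger primal variable by $1-\alpha D_x$. Table 2 lists the first iterates, which are rational.

**Table 2:** The first iterates, rounded.

| $t$ | $\pi$ | $\Gamma$ | $D_s$ | $D_x$ | $\Phi/m$ |
|---|---|---|---|---|---|
| 0 | 0.7500 | 6.667 | 1.58 | 0.18 | 3.01 |
| 1 | 0.6731 | 0.667 | −11.23 | 6.03 | 2.24 |
| 2 | 0.9327 | 1.783 | −4.13 | 5.17 | 4.05 |
| 3 | 0.9067 | 3.066 | 0.09 | 1.42 | 2.11 |

The last row lies in $\Omega=\{0.905\le\pi\le0.91,\ 0<\Gamma\le3.5\}$. On $\Omega$ we have $0.0819\le P\le0.086$, so it remains to show that $\Omega$ is invariant.

On $\Omega$ we have $\pi/(2\pi-1)\le1.118$, $D_x>1$, and

$$\frac{D_s}{D_x}=\frac\pi{2\pi-1}\cdot\frac{2P\Gamma(\Gamma-1)-1}{P\Gamma+1}<0.57.$$

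Hence $H=D_x$, and

$$\pi^+=1-\pi/10\in[0.905,0.91],\qquad\Gamma^+=\Gamma(1-0.9D_s/D_x)>0.$$

If $D_s\ge0$, then $\Gamma^+\le\Gamma$. Otherwise $\Gamma^+\le\Gamma(2.01-2.02P\Gamma(\Gamma-1))$. For $\Gamma<1$ this is less than $2.1$. For $\Gamma\ge1$ it is at most $\Gamma(2.01-0.165\Gamma(\Gamma-1))$. This cubic attains its maximum near $\Gamma=2.376$, and that maximum is less than $3.495$. □

### 6.3 Discussion

The results have several limits. The theorems of Section 5 concern a small barrier parameter and starts in the neighborhood of the central path. They do not say that a run from an exact center fails on every program. Theorem 14 does start from a center, but its update satisfies $1-\theta=e^{-\Theta(\lambda)}$ and is chosen for the construction. Typical failure is proved only for resonant parameters.

We have also not estimated how large $\lambda$ must be. Since $\lambda^*(n)$ grows slowly, Corollary 13 is a purely asymptotic statement. Proposition 15 shows that infinite loops occur in exact arithmetic at practical parameter values too. We do not claim that it accounts for each unconverged run in [3].

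## Conclusion

The iteration bound for the Clayton kernel cannot be extended to the step size with which the kernel was tested. Near any nondegenerate optimum, for large $\lambda$ and $n\ge\lambda^2$, the thresholds $\tau\ge n$ that guarantee termination from every admissible start begin at $n\beta^{-\lambda/2}e^{o(\lambda)}$. Above this value an update costs a bounded number of steps, and below it no finite bound holds.

For the recommended parameter and the published settings, the critical value exceeds $n$ by a power of $n$. In infinitely many dimensions, nearly every admissible start near the optimum then fails. It remains open how long a typical run lasts when $\lambda$ is large but not resonant.
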